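# Teacher-Guided Perturbations Can Program the Implicit Bias of Federated Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Teacher-guided Sharpness-Aware Minimization (SAM) uses knowledge distillation only to aim each client's perturbation. Every update remains a gradient of the original loss with the original labels. We show that in Federated Learning (FL) this narrow channel suffices to choose the learned model. The perturbations of different clients interact through a geometric phase, which moves the global model reversibly along the manifold of minimizers and vanishes when the data are pooled. Under an explicit rank condition, a server that never sees the data can use this effect to descend any smooth objective on the manifold, or to follow any prescribed path. With step size $\eta$ and radius $\rho$, this takes $O(1/(\eta\rho^2))$ rounds, which is optimal, and the excess training loss stays $O(\rho^2)$. For tanh networks of any depth with $p$ parameters, we prove the rank condition almost everywhere once the number of samples exceeds a constant multiple of the number of neurons plus the largest client size. When width and input dimension are comparable and depth is fixed, this threshold is of order $\sqrt p$, which is necessary for uniform-speed steering by any teacher. With one hidden layer, the entire connected component of minimizers is reachable.

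## 1 Introduction

Federated Learning trains one model on data held by separate clients (McMahan et al., 2017). An overparameterized model has a manifold of global minimizers, and these differ in sharpness and in their predictions on new inputs. SAM (Foret et al., 2021) favors flat minimizers by evaluating gradients at perturbed weights. In FL the perturbations are computed from local data, so they need not serve any global purpose.

FedTeas (Anonymous, 2027) proposes to supply that purpose through a teacher. It adds a distillation term to the loss that generates the perturbation and omits it from the loss that generates the update. Its authors regard this as mild regularization, and they expect a teacher with the student's architecture to offer limited guidance. Their convergence analysis treats the perturbation as an error term. This leaves the central question open: *how much can a teacher teach through the perturbation alone?*

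We show that a moving teacher can dictate the implicit bias. Our contributions are as follows.

- We identify a **reversible drift created by pairs of clients**. A teacher that circles the global model at a vanishing distance can use it to descend any smooth objective or follow any path (Theorem 1).
- We prove **limits for all teachers**. The number of rounds is optimal, a single client cannot be driven in a direction that sharpens the loss throughout its normal space, and uniform-speed steering needs order $\sqrt p$ samples (Theorem 2).
- We verify the rank condition for **tanh networks of any depth**, with a global result for one hidden layer (Theorem 3).

## 2 Related Work

In FL, $N$ clients minimize $f(w)=\frac1N\sum_i f_i(w)$ over $w\in\mathbb R^p$. FedSAM (Qu et al., 2022) takes local steps

$$w\leftarrow w-\eta\nabla f_i(w+\epsilon_i),\qquad \epsilon_i=\rho\,\nabla f_i(w)/\|\nabla f_i(w)\|.$$

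Later methods bring global information into $\epsilon_i$ through dual variables (Sun et al., 2023), past global models (Fan et al., 2024), or a shared adjusted direction (Xiao et al., 2026). Their convergence theorems bound gradient norms and do not identify the minimizer selected.

Selection is better understood in centralized training. SAM follows a sharpness gradient along the minimizers (Wen et al., 2023; Bartlett et al., 2023). Injected noise produces related slow dynamics (Li et al., 2022; Shalova et al., 2024), and Li et al. analyze a constructed loss on which noise drives perpetual rotation. Tahmasebi et al. (2024) modify the SAM objective to represent any continuous function of the Hessian. We use the two-time-scale viewpoint of these works. Our update loss is fixed, however, and the objectives we realize need not depend on the Hessian.

Teachers that change the update loss appear in federated distillation (Yao et al., 2024) and label synthesis (Liu et al., 2021). Section 5 shows that perturbations can move a model which such teachers cannot. Kerr Winter & Janssen (2026) study memories written by cyclic weight displacements experimentally.

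Several of our tools are classical: motion from closed cycles (Shapere & Wilczek, 1989; Murray & Sastry, 1993), direct search (Kolda et al., 2003), counting generic experiments (Sontag, 2002), and Sard's theorem for interpolation (Cooper, 2021). Isolating tanh neurons through saturation or singularities goes back to Sussmann (1992) and Fefferman (1994). To our knowledge, the inter-client drift and the spanning theorem for it are new.

## 3 Circling Teachers

Client $i$ has $n_i$ scalar model outputs on its data, collected in $h_i(w)\in\mathbb R^{n_i}$. Its loss is $f_i=\ell_i\circ h_i$ and its distillation loss is $D_i$. Given a global model $w^t$ and a teacher $\bar w^t$, it starts from $w_{i,0}=w^t$ and takes $E$ steps of the FedTeas rule:

$$
\begin{aligned}
G_{i,j}&=\nabla_w\big[\alpha_1 f_i(w)+\alpha_2D_i(h_i(w),h_i(\bar w^t))\big]_{w=w_{i,j}},\\
\epsilon_{i,j}&=\rho\,G_{i,j}/\|G_{i,j}\|,\qquad
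w_{i,j+1}=w_{i,j}-\eta\nabla f_i(w_{i,j}+\epsilon_{i,j}).
\end{aligned}\tag{1}
$$

Here $\alpha_1\ge0$ and $\alpha_2>0$ are fixed, and $\epsilon_{i,j}=0$ if $G_{i,j}=0$. The server sets $w^{t+1}=\frac1N\sum_iw_{i,E}$. We write $\gamma=\eta E/N$.

FedTeas takes $\bar w^t=w^t$, and we change only this choice. A *circle* is a curve $v(\varphi)=v_1\cos\varphi+v_2\sin\varphi$ in $\mathbb R^p$. A *block* of length $\tau$ consists of $\lceil\tau/(\gamma\rho^2)\rceil$ rounds with

$$\bar w^t=w^t-\sqrt\rho\;v(\omega\gamma t).\tag{2}$$

The server draws $2p$ independent standard Gaussian pairs $(v_1,v_2)$ and lists both orientations $(v_1,\pm v_2)$ of each. Given an objective $R$, it repeats a circle while each block lowers $R$ by a set threshold. Otherwise it moves to the next circle (Algorithm 1, Appendix A).

**Remark 1.** *The server observes only global models and their $R$-values. With a shared random seed, the teacher costs one extra bit per block. Its architecture is that of the student.*

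## 4 Theoretical Analysis

### 4.1 Steering Analysis

**Assumption 1** (Losses). *The functions $h_i,\ell_i,D_i$ are $C^\infty$. Each $\ell_i$ has a unique minimizer $y_i$, with $\Lambda_i=\nabla^2\ell_i(y_i)\succ0$. Also $\nabla_1D_i(h,h)=0$ for all $h$, and $\tilde\Lambda_i=\nabla_1^2D_i(y_i,y_i)\succ0$.*

This covers squared losses. It also covers label-smoothed cross-entropy with tempered KL distillation, taking logit differences as outputs.

**Assumption 2** (Interpolation). *Let $n=\sum_in_i<p$. The stacked Jacobian $J$ of $(h_1,\dots,h_N)$ has rank $n$ on $M=\{w:h_i(w)=y_i\text{ for all }i\}$.*

Thus $M$ is a $(p-n)$-dimensional manifold of global minimizers. Let $\pi$ be the nearest-point projection onto $M$, and put $\theta^t=\pi(w^t)$. Let $J_i$ be client $i$'s Jacobian. Let $P$ and $P_i$ be the orthogonal projections onto $\ker J$ and $\ker J_i$. We index scalar outputs by $s$ and write $g_s=\nabla h_s$.

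**Definition 1** (Regular minimizer). *For outputs $s$ of client $i$ and $s'$ of client $k\ne i$, put*

$$X_{ss'}=P\big(\nabla^2h_s\,P_i\,g_{s'}-\nabla^2h_{s'}\,P_k\,g_s\big).\tag{3}$$

*A point $\theta\in M$ is regular if these vectors span $T_\theta M$. The regular points form an open set $M^\circ$.*

Each client pulls the model toward its own minimizers, translated by minus its perturbation. The vector $X_{ss'}$ measures the failure of two such pulls to commute.

**Theorem 1** (Programmable implicit bias). *Suppose Assumptions 1–2 hold and every $n_i\ge3$. With probability one over the circles, every compact $\mathcal K\subset M^\circ$ admits $\omega,c,C,\eta_0>0$ with the following properties. Take $\eta\le\eta_0$. Choose $\tau$ and then $\rho$ sufficiently small for the task.*

*(a) Let $R$ be smooth, $\kappa>0$ and $w^0\in\mathcal K$. Run Algorithm 1 with threshold $3c\kappa\tau$. As long as $\theta^t\in\mathcal K$ and $\|P\nabla R(\theta^t)\|\ge\kappa$,*

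$$R(w^t)\le R(w^0)-c\kappa\gamma\rho^2t+O(\tau).$$

*(b) Let a smooth path of length $\mathsf L$ in the interior of $\mathcal K$ start at $w^0$, and let $\delta>0$. Run Algorithm 1 on the distances to successive waypoints. The global model follows the path within distance $\delta$, and arrives within $\delta$ of its endpoint after at most $C(\mathsf L+\delta)/(\gamma\rho^2)$ rounds.*

*In both cases $f(w^t)-\min f\le C\rho^2$ throughout.*

*Proof.* See Appendix B.3. □

The objective $R$ may be a smooth measure of global sharpness, or the disagreement with another model on inputs that no client holds. The constant $C$ does not depend on the path or the accuracy. We call this property *uniform-speed steering*.

**Theorem 2** (Limits of guidance). *Under Assumptions 1–2, fix a compact $\mathcal K\subset M$, start in $\mathcal K$, and take $\eta,\rho$ small. The following hold while $\theta^t\in\mathcal K$, with $C$ depending only on the problem and $\mathcal K$.*

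*(a) For arbitrary perturbations of norm at most $\rho$, we have $\|w^t-\theta^t\|\le C\rho$ and $\|\theta^{t+1}-\theta^t\|\le C\gamma\rho^2$.*

*(b) For arbitrary teacher predictions in (1), the increment $\theta^{t+1}-\theta^t$ lies within $C\gamma\rho^2(\rho+\gamma)$ of the span of the $n^2$ vectors $P\nabla^2h_s\,g_{s'}$ at $\theta^t$.*

*(c) Let $N=1$, and let $\xi$ be a unit tangent vector with $\nabla^3f(\theta^t)[\xi,z,z]\ge0$ for every normal vector $z$. For arbitrary teacher predictions,*

$$\langle\xi,\theta^{t+1}-\theta^t\rangle\le C\gamma\rho^2(\rho+\gamma).$$

*Proof.* See Appendix B.4. □

**Optimality.** Part (a) shows that the number of rounds in Theorem 1 has the optimal order in $\eta$ and $\rho$. Next suppose $n^2<p-n$. At each point, some tangent direction is orthogonal to the span in (b). Within distance $\delta$ of that point, the speed in this direction is $O(\gamma\rho^2(\delta+\rho+\gamma))$. Hence no teacher achieves uniform-speed steering unless $n^2+n\ge p$.

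### 4.2 Regularity of Neural Networks

Consider a network with input dimension $d$, $L$ hidden layers of width $m$, and $\sigma=\tanh$:

$$z^1=W^1x+\beta^1,\qquad z^l=W^l\sigma(z^{l-1})+\beta^l,\qquad h(w,x)=a^\top\sigma(z^L).$$

All $p$ parameters are trained. A dataset consists of $n$ inputs and target outputs, divided among the clients.

**Theorem 3** (Generic regularity). *Suppose that*

$$3\le n_i\le b\le(m-1)(d-2),\qquad 6(d+Lm+b)\le n<p,$$

*and that $m\le d$ if $L\ge2$. For Lebesgue-almost every dataset, Assumption 2 holds and almost every point of $M$ is regular. If $L=1$, then $M\setminus M^\circ$ is covered by countably many submanifolds of codimension at least two.*

*Proof.* See Appendix C. □

For example, the hypotheses hold for $100$ clients with $500$ samples each, $d=3072$, $m=512$ and $L=3$. Here $50{,}000$ samples give control of more than two million tangent directions. For fixed $L$, $m\asymp d$ and $b=O(d)$, the sufficient sample size is $O(\sqrt p)$, matching Theorem 2(b).

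The statement is not vacuous. For generic $w$, the gradients $\nabla_wh(w,x)$ span $\mathbb R^p$ (Fukumizu, 1996, for $L=1$; Lemma C.4 otherwise). Thus the theorem applies almost surely when the labels come from a network of this architecture whose weights and inputs have a joint density.

**Corollary 1** (Reachable models). *Let $L=1$ in Theorem 3, and start at almost any point of $M$. For every point $\theta_*$ of the same connected component and every $\delta>0$, a circling teacher brings the model within $\delta$ of $\theta_*$. It uses $O(1/(\eta\rho^2))$ rounds, and the excess loss stays $O(\rho^2)$.*

*Proof.* Choose a regular point near $\theta_*$. By transversality, it can be joined to the start by a smooth path avoiding the countably many submanifolds of codimension at least two. Apply Theorem 1(b). □

By Theorem 2(a), small perturbations cannot change the component while the model stays in a fixed bounded set. The corollary therefore describes the reachable set exactly.

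**Effect of Guidance on Flatness and Generalization.** In the setting of Corollary 1, the teacher can approach the infimum or the supremum of any continuous quantity over the component. This includes $\lambda_{\max}(\nabla^2f)$ and the test risk. Moreover, a circle and its reversal produce the same limiting distribution of perturbation directions, but opposite drifts to leading order in $\omega$ (Lemma B.3). A statistic of that distribution, such as the directional covering complexity of FedTeas, cannot determine whether guidance is improving the model.

## 5 A Separating Example

Use squared losses. Give client 1 the output $(w_1^2-w_3^2)/2$ with label $1$, and client 2 the output $(w_2^2-w_3^2)/2$ with label $2$. Give each client two further outputs equal to separate new parameters, with label $0$.

Consider the branch of $M$ on which $w_1,w_2,w_3>0$. It has tangent vector $\xi=(1/w_1,1/w_2,1/w_3)$. For the two quadratic outputs,

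$$\big(\langle\nabla^2h_s\xi,g_{s'}\rangle\big)=A=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \big(\langle g_s,g_{s'}\rangle\big)=w_3^2A+\operatorname{diag}(2,4).$$

In particular, sharpness increases with $w_3$.

**Distillation in the Update.** Gradient flow on any time-varying loss of the outputs conserves $w_1w_2w_3$. This product determines the point on the branch, so no teacher can select another one.

**Guided Perturbations, Pooled Data.** For $z=q_1g_1+q_2g_2$,

$$\tfrac12\nabla^3f[\xi,z,z]=w_3^2\|Aq\|^2+4q_1^2+6q_1q_2+8q_2^2\ge0.$$

The additional outputs contribute nothing. By Theorem 2(c), no teacher can increase $w_3$ at leading order.

**Guided Perturbations, Two Clients.** Formula (3) gives

$$\langle\xi,X_{12}\rangle=-\frac{w_3^2}{(w_3^2+1)(w_3^2+2)}\ne0.$$

The whole branch is regular, and the teacher can move the model either way.

## 6 Conclusion and Limitations

With several clients, confining a teacher to the perturbation does not confine it to flattening. It can select the learned model while the training loss stays nearly minimal. This makes the perturbation both a channel for global knowledge and a channel for manipulation.

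The results concern training near interpolation, with full participation and full local gradients. They do not say that the default teacher $\bar w^t=w^t$ steers usefully. The constants and tuning parameters depend on the instance and come from compactness, so we claim no polynomial dependence on dimension. Theorem 3 treats scalar-output tanh networks. For $L\ge2$, we have not excluded that the irregular set separates a component of $M$.

## A Pseudo Code

**Algorithm 1** (Circling teacher). Input: objective $R$, frequency $\omega$, block length $\tau$, and a threshold.

1. Form the list of $4p$ circles from Section 3 and select the first.
2. Run one block of (1)–(2) with the selected circle.
3. If $R$ fell by less than the threshold, select the next circle in cyclic order.
4. Return to step 2.

## B Steering Analysis

### B.1 Essential Update Rules

At $\theta\in M$, let $\mathcal N_i=\operatorname{range}J_i^\top$. The normal space is the direct sum $\mathcal N=\bigoplus_i\mathcal N_i$, which need not be orthogonal. Define

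$$H_i=J_i^\top\Lambda_iJ_i,\qquad F_i=J_i^\top\tilde\Lambda_iJ_i,\qquad Q_i(z)=-P\sum_{s\text{ of client }i}(\Lambda_iJ_iz)_s\,\nabla^2h_s\,z.$$

Fix a compact neighborhood $\mathcal K'$ of $\mathcal K$ in $M$. On $\mathcal K'$, the matrix $H=\sum_iH_i$ is at least some $\lambda_0>0$ on $\mathcal N$. Put $C_0=1+2\sup_{\mathcal K'}\sum_i\|H_i\|/\lambda_0$. Call $w=\theta+\zeta$ *valid* if $\theta=\pi(w)\in\mathcal K'$ and $\|\zeta\|\le C_0\rho$.

**Lemma B.1** (One round). *Let $w$ be valid, let $\gamma,\rho$ be small, and let $\|\epsilon_{i,j}\|\le\rho$ be arbitrary. With $z_{i,j}=\zeta+\epsilon_{i,j}$, the next model satisfies $\|\zeta^+\|\le C_0\rho$ and*

$$\zeta^+=\zeta-\frac\gamma E\sum_{i,j}H_iz_{i,j}+O(\gamma\rho(\rho+\gamma)),\tag{4}$$

$$\theta^+=\theta+\frac\gamma E\sum_{i,j}Q_i(z_{i,j})+O(\gamma\rho^2(\rho+\gamma)).\tag{5}$$

*Proof.* Since $\nabla\ell_i(y_i)=0$ and $PJ_i^\top=0$, Taylor expansion gives

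$$\nabla f_i(\theta+z)=H_iz+O(\|z\|^2),\qquad -P\nabla f_i(\theta+z)=Q_i(z)+O(\|z\|^3).$$

Induction on $j$ gives $w_{i,j}-w=O(\gamma\rho)$. Hence $\Delta=w^+-w$ equals the increment in (4), and $P\Delta$ equals the increment in (5), with the stated errors.

The map $\pi$ is constant on normal fibers, so $D\pi(w)$ annihilates $\mathcal N$. Also $D\pi(w)=P+O(\rho)$. Therefore

$$\theta^+-\theta=P\Delta+O(\rho\|P\Delta\|+\|\Delta\|^2),$$

which proves (5). Subtracting from $\Delta$ proves (4). Finally,

$$\|\zeta^+\|\le(1-\gamma\lambda_0)C_0\rho+\gamma\rho\sum_i\|H_i\|+O(\gamma\rho(\rho+\gamma))\le C_0\rho.\qquad□$$

### B.2 Preliminary Lemmas

Call a circle *admissible* at $\theta$ if $F_iv_1$ and $F_iv_2$ are linearly independent for every $i$. Put $u_i(\varphi)=F_iv(\varphi)/\|F_iv(\varphi)\|$. The stable linear equation

$$\omega\,\bar\zeta'=-\sum_iH_i(\bar\zeta+u_i)\tag{6}$$

has a unique $2\pi$-periodic solution in $\mathcal N$. Writing $\operatorname{avg}$ for the average over $\varphi$, define the drift

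$$V(\theta)=\operatorname{avg}\sum_iQ_i(\bar\zeta+u_i).$$

**Lemma B.2** (Averaging). *Fix $\omega,\varepsilon>0$, a circle, and a compact subset of $\mathcal K$ on which it is admissible. There is $r>0$ such that the following holds for every $\theta_0$ in that subset, all $\tau,\eta\le r$, and all $\rho\le\rho_0(\tau)$. A block started at a valid $w$ with $\|\pi(w)-\theta_0\|\le r$ ends at a valid $w'$ with*

$$\|w'-w-\tau V(\theta_0)\|\le\varepsilon\tau.$$

*Proof.* By Lemma B.1, the iterates stay valid and $\theta^t=\theta_0+O(r)$. Assumption 1 and (2) give

$$G_{i,j}=\alpha_2\sqrt\rho\,F_i(\theta^t)v(\omega\gamma t)+O(\rho).$$

Hence $\epsilon_{i,j}/\rho=u_i(\omega\gamma t)+O(r+\sqrt\rho)$, with $u_i$ computed at $\theta_0$.

Project $\zeta^t/\rho$ onto the normal space at $\theta_0$, which changes it by $O(r)$. By (4), this projection follows the Euler scheme for (6), with error $O(\gamma(r+\sqrt\rho))$ per round. The sampled periodic solution follows the same scheme with error $O(\gamma^2)$. Since the scheme contracts by $1-\gamma\lambda_0$, a block starting at round $t_0$ satisfies

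$$\zeta^t/\rho=\bar\zeta(\omega\gamma t)+O\big(e^{-\lambda_0\gamma(t-t_0)}+r+\sqrt\rho\big).$$

Insert this into (5) and sum. The transient and the incomplete final period contribute $O(\rho^2)$, and the Riemann-sum error is $O(\tau\gamma)$. Including the normal offsets,

$$w'-w=\tau V(\theta_0)+O\big(\tau(r+\sqrt\rho)+\rho\big).$$

Choose $r$ and then $\rho$ small. □

For $\xi\in T_\theta M$, let $B$ be the antisymmetric $n\times n$ matrix with entries $\langle\xi,X_{ss'}\rangle$ between different clients and zeros within clients. Define the isomorphism

$$\Xi:\prod_i\mathcal N_i\to\mathbb R^n,\qquad \Xi u=-(JJ^\top)^{-1}(J_iu_i)_i.$$

**Lemma B.3** (Geometric phase). *Uniformly on compact sets of unit tangent vectors and admissible circles,*

$$\langle\xi,V\rangle=\omega Y+O(\omega^2),\qquad Y=\tfrac12\operatorname{avg}\,(\Xi u')^\top B\,\Xi u.$$

*Reversing the circle negates $Y$. If $B\ne0$ and every $n_i\ge2$, some admissible circle has $Y\ne0$.*

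*Proof.* The curve $\zeta_0=J^\top\Xi u$ satisfies $J_i(\zeta_0+u_i)=0$ for all $i$. Thus $e=\bar\zeta-\zeta_0$ is the periodic solution of $\omega e'=-He-\omega\zeta_0'$. Variation of constants, applied to this equation and its derivative, gives $e,e'=O(\omega)$. Writing $\bar\zeta=J^\top q$, we obtain $q=\Xi u+O(\omega)$ and $q'=\Xi u'+O(\omega)$.

Put $z_i=\bar\zeta+u_i$. Since $J^\top$ is injective, (6) says that $\omega q_i'=-\Lambda_iJ_iz_i$. Hence the $\mathcal N_i$-component of $z_i$ is $O(\omega)$. As $P_iu_i=0$, it follows that $z_i=P_iJ^\top q+O(\omega)$.

Let $\dot J_i$ have rows $(\nabla^2h_s\xi)^\top$, and let $\Gamma$ have blocks $\Gamma_{ik}=\dot J_iP_iJ_k^\top$. Then

$$\sum_i\langle\xi,Q_i(z_i)\rangle=\omega\sum_iq_i'^\top\dot J_iz_i=\omega\,q'^\top\Gamma q+O(\omega^2).$$

The symmetric part of $\Gamma$ contributes a total derivative, and $\Gamma-\Gamma^\top=B$. This proves the formula. Reversal changes the sign of $u'$ along the same curve.

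For the last claim, choose an orthonormal pair $\mu_i,\nu_i$ in each $\mathcal N_i$. Since $J$ is onto, some circle has $F_iv_1=\mu_i$ and $F_iv_2=\nu_i$ for all $i$. With $\Omega=\Xi^\top B\,\Xi\ne0$, this circle has

$$2Y=\sum_{i,k}\nu_i^\top\Omega_{ik}\mu_k.$$

Suppose this always vanishes. Changing the signs of the $\mu_k$ and $\nu_i$ independently shows that each term vanishes. For $i\ne k$, this forces $\Omega_{ik}=0$. Each $\Omega_{ii}$ is antisymmetric and vanishes on orthogonal pairs, so it is also zero. This contradicts $\Omega\ne0$. □

**Lemma B.4** (Zero sets). *Let $\Delta(y,x)$ be smooth on an open set. Suppose that for each $y$ it is analytic and not identically zero in $x$, on a connected domain. Its zero set is covered by countably many hypersurfaces whose defining functions have nonzero $x$-gradient. The common zeros of $k$ such functions $\Delta_1(y,x_1),\dots,\Delta_k(y,x_k)$ are covered by countably many submanifolds of codimension $k$.*

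*Proof.* Each zero has finite order in $x$. It therefore lies in a set $\{\partial_x^\alpha\Delta=0,\ \nabla_x\partial_x^\alpha\Delta\ne0\}$. Gradients in distinct variables $x_1,\dots,x_k$ are independent. □

### B.3 Proof of Theorem 1

**The circles provide every direction.** Fix $\theta\in M^\circ$ and a unit $\xi\in T_\theta M$, so that $B\ne0$. The inadmissible pairs $(v_1,v_2)$ form the zero set of a nonzero polynomial. This set has codimension at least $\min_in_i-1\ge2$, so the admissible pairs form a connected set. On that set, $Y$ is analytic in the pair and, by Lemma B.3, not identically zero.

Call a pair *bad* for $(\theta,\xi)$ if it is inadmissible or has $Y=0$. By Lemma B.4, the configurations of $(\theta,\xi)$ and $2p$ bad pairs are covered by countably many submanifolds of codimension $2p$. The unit tangent bundle of $M^\circ$ has dimension less than $2p$. Projecting away $(\theta,\xi)$ therefore gives a null set. Almost surely, every $(\theta,\xi)$ has a listed admissible circle with $Y>0$.

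Cover the unit tangent vectors over $\mathcal K$ by finitely many compact sets, each with one circle that is admissible and has $Y>0$ throughout. Lemmas B.2 and B.3 then give $\omega,c,r>0$ with this property:

> (P) For every $\theta\in\mathcal K$ and unit $\xi\in T_\theta M$, some listed circle gives $\langle\xi,w'-w\rangle\ge4c\tau$ in every block started at a valid $w$ with $\|\pi(w)-\theta\|\le r$.

By Lemma B.1, every block stays within $O(\tau)$ of its start, whether or not its circle is admissible. The iterates remain valid, which gives the loss bound.

**Part (a).** Call a block successful if it lowers $R$ by at least $3c\kappa\tau$. Any block changes $R$ by at most $C_R\tau$. A *sweep* is one pass through the list, so it contains exactly $D=4p$ failures.

Suppose a sweep starts at a point projecting to $\theta$. Apply (P) with $\xi=-P\nabla R(\theta)/\|P\nabla R(\theta)\|$. For a block starting within $r'\le r/2$ of $\theta$, the displacement lies within $O((r'+\tau)\tau+\rho)$ of $T_\theta M$. The circle from (P) therefore gives

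$$R(w')-R(w)\le-4c\kappa\tau+O\big((r'+\tau)\tau+\rho\big).$$

Fix $r'$ small enough that these blocks succeed for small $\tau$ and $\rho$.

Put $S_0=D(2+C_R/(c\kappa))$. A completed sweep with fewer than $S_0$ successes would remain within $O((S_0+D)\tau)<r'$ of $\theta$. The circle from (P) could then never fail, which contradicts completion of the sweep.

Each completed sweep thus has $S\ge S_0$ successes, and lowers $R$ by at least

$$3c\kappa\tau S-C_R\tau D\ge2c\kappa\tau(S+D).$$

An unfinished sweep falls short of this rate by $O(\tau)$. A block has at most $2\tau/(\gamma\rho^2)$ rounds, which proves (a).

**Part (b).** Place waypoints at arclength spacing at most $\beta$, where $\beta\le\delta/4$ is small. Let $R$ be the distance to the current waypoint, and advance when $R\le\beta$. Short chords of $M$ are nearly tangent. Hence points of $M$ with $\beta/2\le R\le4\beta$ lie in $\mathcal K$ and satisfy $\|P\nabla R\|\ge1/2$.

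Each stage begins with $R\le2\beta$. Apply (a) with $\kappa=1/2$, after smoothing $R$ inside radius $\beta/2$. Then $R$ stays below $3\beta$ and reaches $\beta$ within $O(\beta/(c\gamma\rho^2))$ rounds. There are at most $\mathsf L/\beta+1$ stages. □

### B.4 Proof of Theorem 2

Part (a) is Lemma B.1. For any teacher, $\epsilon_{i,j}$ lies in the range of $J_i(w_{i,j})^\top$. Since $J_i$ has full rank, $z_{i,j}$ is within $O(\rho^2)$ of $\mathcal N$. Replacing it by its normal component changes $Q_i(z_{i,j})$ by $O(\rho^3)$. For normal $z$, the vector $Q_i(z)$ lies in the span in (b). For $N=1$, we have $\langle\xi,Q_1(z)\rangle=-\frac12\nabla^3f[\xi,z,z]$. Both remaining claims now follow from (5). □

## C Regularity of Neural Networks

### C.1 Reduction to One Configuration

Say that a group of clients *certifies* $w$ if each of their Jacobians has full row rank and only $\xi=0$ solves

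$$\langle g_s,\xi\rangle=0,\qquad \langle P_i\nabla^2h_s\xi,g_{s'}\rangle=\langle P_k\nabla^2h_{s'}\xi,g_s\rangle.\tag{7}$$

Here $s$ and $s'$ range over samples of distinct clients $i,k$ in the group. A certified point of $M$ is regular.

Certification is equivalent to $\Delta\ne0$ for an analytic function $\Delta$ of $w$ and the group's inputs. To construct it, clear the denominators $\det(J_iJ_i^\top)$ in (7), sum the squared $p\times p$ minors, and multiply by those determinants.

**Lemma C.1.** *Let $Z\subset\mathbb R^p\times\mathbb R^{nd}$ be covered by countably many submanifolds of codimension at least $k$. For almost every dataset $(\mathbf x,y)$, Assumption 2 holds, and $\{w\in M:(w,\mathbf x)\in Z\}$ has such a cover in $M$.*

*Proof.* Apply Sard's theorem to $(w,\mathbf x)\mapsto(\mathbf x,(h(w,x_s))_s)$ and to its restriction to each covering submanifold. The regular fibers have dimensions $p-n$ and at most $p-n-k$, respectively. □

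Below, *generic* means outside a null set. We use repeatedly that, in an $r$-dimensional space of analytic functions, only zero vanishes at $r$ generic points.

### C.2 Probes at Infinity

Write $U=W^1$, $z=z^1$ and $\delta_j(x)=\partial h/\partial z_j$. A dot denotes the derivative in the parameter direction $\xi$. The $U$-blocks of $g(x)=\nabla_wh(w,x)$ and of $\nabla^2h(x)\xi$ are $\delta(x)x^\top$ and $\dot\delta(x)x^\top$.

Fix $w$ whose rows $U_j$ are pairwise linearly independent. A *wall direction* for neuron $j$ is a vector $\hat x$ orthogonal to $U_j$ and to no other row. Its *wall vector* is $e_j\hat x^\top$, placed in the $U$-block.

Let $\mathcal A$ be a set of at least $m-1$ neurons with the following property. For each $j\in\mathcal A$ and each of its wall directions, $\delta_j(K\hat x)$ has a nonzero limit as $K\to\infty$. We use only wall vectors of neurons in $\mathcal A$.

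**Lemma C.2.** *There are $|\mathcal A|+b-1$ linearly independent wall vectors with the following property. Let client $i$ have generic inputs, and let $s$ be one of its samples. If $P_i\nabla^2h_s\xi$ is orthogonal to these vectors, then some scalar $\lambda_s$ satisfies*

$$P_i\nabla^2h_s\xi=\nabla^2h_s\xi-\lambda_sg_s,\qquad \dot\delta_j(x_s)=\lambda_s\delta_j(x_s)\quad(j\in\mathcal A).\tag{8}$$

*Proof.* The wall vectors span a space $\mathcal L$ of dimension $|\mathcal A|(d-1)\ge|\mathcal A|+b$. Since $g(K\hat x)/K$ tends to a nonzero multiple of the wall vector, $\mathcal L$ lies in the span of the $g(x)$.

Choose $x_1$ parallel to no row of $U$. The projections onto $\mathcal L$ of $e_jx_1^\top$, for $j\in\mathcal A$, are independent. Extend them to an independent family by the projections of $g(x_2),\dots,g(x_b)$. Choose $|\mathcal A|+b-1$ wall vectors whose pairing matrix with this family is invertible. By analyticity, it is invertible for generic inputs in any order. Smaller clients are handled by padding with auxiliary inputs.

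Now write $P_i\nabla^2h_s\xi=\nabla^2h_s\xi-\sum_{s'}\lambda_{s'}g_{s'}$, summing over client $i$. Its projection onto $\mathcal L$ equals that of

$$\sum_{j\in\mathcal A}\big(\dot\delta_j(x_s)-\lambda_s\delta_j(x_s)\big)e_jx_s^\top-\sum_{s'\ne s}\lambda_{s'}g_{s'}.$$

Invertibility makes all these coefficients zero. □

A *wall probe* is an input $K\hat x$ in a wall direction, and its *limit vector* is the wall vector. For $L=1$ we also use *saturated probes* $K\hat x$, where all $U_j\cdot\hat x\ne0$. Their limit vector is $(\operatorname{sign}(U_j\cdot\hat x))_j$, placed in the $a$-block.

Give some *witness* clients fixed generic inputs. Place probes with independent limit vectors in other clients, and fill the remaining positions with fixed generic inputs. The span of the $g(x)$ has dimension at least $b$, so each client's Jacobian has full rank for large $K$.

**Lemma C.3.** *If this group fails to certify $w$ for arbitrarily large $K$, then there is a unit vector $\xi$ with two properties. First, $\langle g_s,\xi\rangle=0$ for every sample that is not a probe. Second, for every witness sample $s$, the vector $P_i\nabla^2h_s\xi$ is orthogonal to all the limit vectors.*

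*Proof.* Take unit solutions $\xi_K$ of (7) and a limit point $\xi$. The first property is immediate.

Let $s'$ be a wall probe for neuron $j$, with limit vector $\nu$. Regard $h$ as a function of $z$ and the upper-layer parameters. At this probe its derivatives are bounded, and those involving $z_{j'}$ with $j'\ne j$ are exponentially small. Hence $g_{s'}=K\delta_j\nu+O(1)$. The equation $\langle g_{s'},\xi_K\rangle=0$ forces $\dot z_j=O(1)$, and so $\dot\delta_j=O(1)$. Therefore

$$\nabla^2h_{s'}\xi_K=K\dot\delta_j\nu+O(1)=(\dot\delta_j/\delta_j)\,g_{s'}+O(1).$$

Since $P_kg_{s'}=0$, the right side of the second equation in (7) is bounded. Divide that equation by $K$ and pass to the limit.

For a saturated probe, $g_{s'}$ tends to its limit vector and $\nabla^2h_{s'}\to0$. We pass to the limit in (7) directly. □

### C.3 Proof of Theorem 3 for One Hidden Layer

Let $\mathcal W$ be the open set on which the rows $U_j$ are pairwise independent and at most one $a_j$ is zero. Its complement has codimension at least two, because the hypotheses force $d\ge3$. Fix any $w\in\mathcal W$ and take $\mathcal A=\{j:a_j\ne0\}$.

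Use at least $2d+2$ witness samples, the wall probes of Lemma C.2, and $m$ saturated probes whose limit vectors span the $a$-block. Such saturated probes exist because crossing the wall of neuron $j$ changes only the $j$th sign.

Suppose certification fails for arbitrarily large $K$, and take $\xi$ from Lemma C.3. The $a$-block of (8) gives

$$\sigma'(z_j)\dot z_j=\lambda_s\sigma(z_j)\qquad\text{at each witness }x_s,\text{ for all }j.$$

For $j\ne k$, the function $\dot z_j\sinh(2z_k)-\dot z_k\sinh(2z_j)$ therefore vanishes at all witnesses. Since $\dot z_j$ and $\dot z_k$ are affine in $x$, it belongs to a fixed space of dimension at most $2d+2$. It thus vanishes identically.

The exponentials $e^{\pm2z_j},e^{\pm2z_k}$ have distinct frequencies, so they are independent over polynomials. Hence $\dot z_j\equiv0$ for all $j$, and then $\lambda_s=0$. Equation (8) gives $\dot a_j=0$ on $\mathcal A$, and $\langle g_s,\xi\rangle=0$ removes the possible remaining coordinate. Thus $\xi=0$, a contradiction.

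Selecting whole clients greedily, this construction uses at most

$$(2d+2+b-1)+(2m+b-1+b-1)<2d+2m+3b$$

samples. We can therefore form two disjoint groups, chosen independently of $w$. Their functions $\Delta_1,\Delta_2$ depend on disjoint inputs, and neither is identically zero for any $w\in\mathcal W$.

An irregular point either lies outside $\mathcal W$ or satisfies $\Delta_1=\Delta_2=0$. Lemmas B.4 and C.1 give the codimension-two cover. □

### C.4 Proof of Theorem 3 for Deep Networks

By Lemmas B.4 and C.1, it suffices to certify one parameter vector with one choice of inputs. Take $W^1=[I_m\ 0]$, $W^l=I_m$ for $l\ge2$, zero biases, and $a=\mathbf 1$. Let $\chi_l$ be the $l$-fold iterate of $\sigma$, with $\chi_0(z)=z$, and put

$$\psi_l(z)=\prod_{l'=l}^L\sigma'(\chi_{l'-1}(z)),\qquad\psi_{L+1}=1.$$

In the following formulas, $x_j$ is the $j$th coordinate of $x$. We have $\delta_j=\psi_1(x_j)$, so $\mathcal A$ may contain all first-layer neurons. Differentiation gives

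$$\dot h=\sum_{j\le m}\Big[\dot a_j\chi_L(x_j)+\sum_{l=1}^L\psi_l(x_j)\Big(\dot\beta_j^l+\sum_k\dot W_{jk}^l\chi_{l-1}(x_k)\Big)\Big],\tag{9}$$

$$\dot\delta_j=\partial_j\dot h-\sum_{k\le m}\psi_1(x_k)\dot W_{kj}^1.\tag{10}$$

**Lemma C.4.** *If $\dot\delta\equiv0$, then $\dot W^l_{jk}=0$ for all $l$ and all $j\ne k$. If $\dot h\equiv0$, then $\xi=0$.*

*Proof.* Each $\chi_l$ is odd and each $\psi_l$ is even. For $k\ne j$, the parts of $\partial_k\dot\delta_j$ and $\partial_k\partial_j\dot h$ that are odd in $x_j$ both equal

$$\sum_{l=1}^L\dot W_{jk}^l\,\psi_l'(x_j)\,\chi_{l-1}'(x_k).$$

Only $l=1$ occurs if $k>m$. For $x_j>0$, every $\psi_l'(x_j)$ is negative.

The iterates $\chi_l$ are linearly independent. Indeed, in a relation, take the lowest iterate present as a new variable. Analytic continuation then equates a nonzero linear function with a bounded function on $\mathbb R$. Since $\chi_l(0)=0$, their derivatives are independent too. Either hypothesis therefore removes all off-diagonal entries.

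If $\dot h\equiv0$, each bracket in (9) is now constant. This gives an identity

$$\sum_{l=1}^{L+1}\psi_l(z)\,p_l(\chi_{l-1}(z))\equiv0\tag{11}$$

with affine $p_l$. We show by induction on $L$ that (11) forces all $p_l=0$, even if $p_1$ is an arbitrary polynomial. The case $L=0$ is trivial.

Substitute $t=\sigma(z)$. Equation (11) shows that $(1-t^2)\,p_1(\operatorname{artanh}t)$ extends analytically across $t=1$. Its limit there is zero, so $p_1(\operatorname{artanh}t)$ has a finite limit. Thus $p_1$ is constant.

By analytic continuation, (11) becomes the identity for depth $L-1$ with first polynomial $(1-t^2)p_1+p_2(t)$. The induction hypothesis applies. As $p_2$ is affine, all the $p_l$ vanish. Hence $\xi=0$. □

Put $r=d+2Lm$. Use $r$ witness samples, the wall probes of Lemma C.2, and $2r$ further generic samples outside the witness clients. This requires at most $3r+m+2b\le6(d+Lm+b)$ samples.

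Suppose certification fails for arbitrarily large $K$. The unit vector from Lemma C.3 then belongs to

$$\mathcal Y=\{\xi:\dot\delta(x_s)\in\mathbb R\,\delta(x_s)\text{ at the }r\text{ witnesses}\}.$$

The subspace $\mathcal Y_0$ on which $\dot\delta$ vanishes at those witnesses has codimension at most $r$ in $\mathcal Y$.

By (9)–(10), $\dot\delta_j$ involves only row $j$ of $\dot W^1$, row and column $j$ of each later $\dot W^l$, the $L$ biases with index $j$, and $\dot a_j$. These are at most $r$ coordinates. Since the witnesses are generic, $\dot\delta\equiv0$ on $\mathcal Y_0$.

Lemma C.4 leaves only diagonal weights, biases and output weights. Hence $\dim\mathcal Y_0\le(2L+1)m\le r$, and $\dim\mathcal Y\le2r$.

Finally, $\dot h$ vanishes at the $2r$ further samples, which are generic given $\mathcal Y$. Therefore $\dot h\equiv0$, and Lemma C.4 gives $\xi=0$. This contradiction completes the proof. □
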